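# Full-matrix adaptive online learning in input-sparsity time

Claude

*Autonomous unpublished manuscript*

**Abstract**
Full-matrix AdaGrad (ADA-FULL) and the online Newton step (ONS) exploit correlations among gradients, at a cost of at least $d^2$ operations per round in dimension $d$. Diagonal AdaGrad pays only for the nonzero entries of each gradient. Sketching narrows this gap when the gradients are nearly low rank. We show that over long horizons the gap can be closed with no assumption on rank. For any fixed $\epsilon,\delta>0$, a randomized algorithm attains the regret bound of ADA-FULL with probability $1-\delta$, up to a factor $1+\epsilon$ and a small additive constant. It uses $O(\mathrm{nnz})+\mathrm{poly}(d)$ arithmetic operations in total, where nnz is the number of rounds plus the number of nonzero gradient entries. The losses may be any Lipschitz convex functions. They may depend on all past random choices of the learner, but not on the current ones. A second subgradient is evaluated in a small fraction of the rounds. The same running time suffices for the $O(d\log T)$ regret of ONS, for Lipschitz exp-concave losses on any convex body with an efficient self-concordant barrier, and for the regret of matrix multiplicative weights. The additive polynomial has high degree, and the method does not save memory.

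**Keywords** Online learning · Adaptive methods · Online Newton step · Input-sparsity time

## 1 Introduction

Adaptive subgradient methods learn a preconditioner from past gradients [13]. The diagonal version, ADA-DIAG, processes a gradient in time proportional to its number of nonzero entries. The full-matrix version, ADA-FULL, also adapts to correlations, but it manipulates a $d\times d$ matrix in every round. So does the online Newton step (ONS), which has logarithmic regret for exp-concave losses [16].

Wan and Zhang [29] asked whether one algorithm can have both the cost of ADA-DIAG and the regret of ADA-FULL. They approximated the preconditioner by random projections. Since gradients depend on earlier projections, their analysis is confined to linear models whose data are independent of the algorithm and have low effective rank. Deterministic sketches avoid this dependence [14, 28, 31]. They still cost at least $d$ operations per round, and their regret grows with the part of the spectrum that they discard.

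We answer the question for running time, when the horizon is long. Let nnz be the number of rounds plus the total number of nonzero gradient entries. Following [9], *input-sparsity time* means $O(\mathrm{nnz})+\mathrm{poly}(d)$. We prove that follow-the-regularized-leader (FTRL), for a class of adaptive self-concordant regularizers, can be run in input-sparsity time with an arbitrarily small loss in its regret bound (Theorem 1). For any fixed accuracy and failure probability, this gives:

- the bound of ADA-FULL, for Lipschitz convex losses on $\mathbb R^d$ (Theorem 2);
- the bound of ONS, for Lipschitz exp-concave losses on a convex body with an efficient self-concordant barrier (Theorem 3);
- the bound of matrix multiplicative weights, for convex losses that are Lipschitz in trace norm (Theorem 4).

No smoothness, linear-model structure or spectral decay is assumed. The adversary may see all earlier randomness of the learner, though not the coins of the current round. Once $T$ exceeds a polynomial in $d$, the amortized cost is that of ADA-DIAG up to a constant factor. By comparison, the best published running time that we know for $O(d\log T)$ regret on general exp-concave losses is $O(d^2T+d^\omega\sqrt{T\log T})$ on the ball, where $\omega$ is the matrix multiplication exponent [30].

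Our method, ADA-JUMP, keeps the whole matrix but seldom uses it. It usually repeats a stale decision. With a small probability it jumps far beyond the up-to-date decision, so that its decision is correct on average. For linear losses this costs nothing in expectation. For nonsmooth losses a jump may cross a kink and be expensive, and the main difficulty is to bound this cost. We show that each expensive jump reveals curvature that can be added to the preconditioner, and that this curvature pays for the jumps.

## 2 Related work

**ADAGRAD** Let $G_t=\sum_{i\le t}g_ig_i^\top$, where $g_i$ is the $i$-th gradient, and let $\sigma\ge\max_i\|g_i\|_2$. With step size $\eta$, the primal–dual form of ADA-FULL has regret at most

$$
\frac1{2\eta}u^\top(\sigma I+G_T^{1/2})u+\eta\operatorname{tr}(G_T^{1/2}) \tag{1}
$$

against every comparator $u$ [13]. Cutkosky [11] explains why the first term must be kept in this form to see an advantage over gradient descent. Approximations use random projections [19, 29] or frequent directions [14, 28, 31]. The most recent [31] takes $O(\tau d)$ time per round for sketch size $\tau\le\sqrt d$, and its regret includes the square root of the discarded spectral mass. Cutkosky and Sarlós [12] obtain bounds of full-matrix type in $O(d)$ time per round under a condition on the gradient sequence.

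**ONS and matrix multiplicative weights** Sketched versions of ONS also pay for the spectral tail [21]. The methods of [22, 30] retain $O(d\log T)$ regret and avoid most projections, but spend order $d^2$ time in every round. Matrix multiplicative weights [27] has a rank-one sketch [6], which needs a number of matrix–vector products per round that grows with $T$.

**Lazy online learning** Learners that seldom change their decision are known for oblivious losses [3, 4, 18, 25]. For nonlinear losses, these algorithms work with the entire cumulative loss function. If the adversary sees the current decision, $S$ changes force regret $\Omega(T/\sqrt S)$ [7], so the order of play matters for our approach. The closest relative of our jumps is the "detour" of Gan [15], which cancels correlation terms caused by blocking in bandits with switching costs.

**Other tools** Input-sparsity time originates in offline regression [9]. Incremental least squares [17] maintains a multiplicative approximation of the offline optimum, which does not by itself give logarithmic regret. We borrow several devices:

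- rescaling along a difference of subgradients, from Shor's r-algorithm [26];
- quadratic surrogates [16], barrier regularization [2], and restarts on leaving a focus region [5];
- infrequent covariance updates [1] and online row sampling [10];
- fresh sampling from a fixed table of random projections, to answer adaptive queries [8].

## 3 Adaptive methods with random jumps

This section gives the method and its guarantees. All proofs are in Appendix A.

### 3.1 Problem setting

Let $K\subseteq\mathbb R^d$ be closed and convex with nonempty interior $K^\circ$, and let the horizon $T\ge2$ be known. In round $t$ the adversary fixes a convex loss $f_t:K\to\mathbb R$ and a subgradient $\nabla f_t(\beta)$ at each $\beta\in K^\circ$. It may use every random choice made by the learner before round $t$. The learner then tosses its coins, plays $\beta_t\in K^\circ$, and receives $g_t=\nabla f_t(\beta_t)$. It may also request the subgradient at one more point. Define

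$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(\beta_t)-f_t(u)\big),\qquad
E_t(u)=f_t(u)-f_t(\beta_t)-\langle g_t,u-\beta_t\rangle\ge0 .
$$

The decision is kept in an array, and gradients arrive as lists of nonzero entries. We put $\mathrm{nnz}=\sum_t(1+\|g_t\|_0)$. Time counts real arithmetic operations and random draws. As is customary for ADA-FULL and ONS, numerical subroutines are treated as exact. An eigendecomposition is charged $O(d^3)$. Minimizing a self-concordant function with efficiently computable derivatives is charged polynomial time.

We write $\|v\|_B=\sqrt{v^\top Bv}$ and $z_+=\max(z,0)$. A convex $C^3$ function $F$ on $K^\circ$ is *self-concordant* if it tends to infinity at the boundary and $|F'''|\le2(F'')^{3/2}$ along every line.

**The regularizers.** Each round produces a side vector $y_t=y(\beta_t,g_t)\in\mathbb R^n$, with $n\le d+1$, computable as a sparse list in time $O(1+\|g_t\|_0)$. For ADA-FULL, $y_t=g_t$. Let

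$$
V_t=\sigma^2I+\sum_{i\le t}y_iy_i^\top .
$$

To each matrix $W\succeq\sigma^2I$ we associate a regularizer $\Psi_W:K^\circ\to[0,\infty)$ and a scale $\Lambda_W>0$. Exact FTRL would use $\Psi_{V_{t-1}}$ in round $t$. We assume:

- **(C1)** $\Psi_W$ and $\Lambda_W$ are nondecreasing in $W$ for the semidefinite order.
- **(C2)** $\Psi_W$ is 1-strongly convex for a norm with dual $\|\cdot\|_{W*}$. For every $\beta\in K^\circ$ and every possible subgradient $g$ at $\beta$, the vector $y=y(\beta,g)$ satisfies $\|y\|_2\le\sigma$ and $\|g\|_{W*}^2\le\Lambda_W\,y^\top W^{-1}y$.
- **(C3)** $M^2\Psi_W/\Lambda_W$ is self-concordant, where $M\ge1$ is a given number.

Let $\mathcal T\ge d^3$ bound the time needed to compute $\Lambda_W$, the minimizer of $\Psi_W$ plus a linear function, and the Hessian at that minimizer. Given $\epsilon,\delta\in(0,1/10]$, set

$$
\frac1p=\Big\lceil\frac{\mathcal T}\delta\Big\rceil,\qquad
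N=1+\Big\lceil\frac{2n}\epsilon\ln\Big(1+\frac Tp\Big)\Big\rceil,\qquad
r=\frac{\epsilon^2\delta}{4MN^2},
$$

$$
\ell=d\ln\Big(d+\frac Tr\Big),\qquad
\kappa=\frac{p^2\epsilon^2r}{2400\,\ell},\qquad
\nu=\frac{\delta\kappa^2}{4N}.
$$

Conditions (C1)–(C3) are needed only for $W\preceq\sigma^2(1+T/p)I$.

### 3.2 The proposed ADA-JUMP method

Time is divided into *phases*, phases into *epochs*, and epochs into *batches*. The regularizer is fixed during a phase. An epoch carries out one FTRL step. During a batch, the learner holds a fixed default decision $a$, called the anchor.

**Tracking the matrix.** Algorithm 1 maintains an estimate $\widehat W$ of $V_t$ and a frozen copy $W$. Both start at $\sigma^2I$. We write $W_t$ for the frozen copy in force during round $t$.

---

**Algorithm 1** Matrix tracker, round $t$

1. Let $\lambda_t=y_t^\top W^{-1}y_t$. The round is *heavy* if $\lambda_t>\kappa^2$, and *light* otherwise.
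2. If it is heavy, set $\omega_t=1$. If it is light, set $\omega_t=1/p$ with probability $p$, and $\omega_t=0$ otherwise.
3. If $\omega_t>0$, add $\omega_ty_ty_t^\top$ to $\widehat W$.
4. If $\operatorname{tr}(W^{-1}\widehat W)\ge n+\epsilon$ or $t=T$, end the phase. The next phase uses $W=\widehat W$.

---

**Jumps.** Let $B$ be the current preconditioner and $s$ the sum of the earlier gradients in the batch. An eager learner would play $a-B^{-1}s$. We obtain this mean by playing $a-B^{-1}s/p$ with probability $p$, and $a$ otherwise.

**Cuts.** Let $\bar g_t=\nabla f_t(a)$. Applying convexity twice gives

$$
f_t(u)\ge f_t(\beta_t)+\langle g_t,a-\beta_t\rangle+\langle\bar g_t,u-a\rangle ,
$$

and therefore

$$
E_t(u)\ge\langle\bar g_t-g_t,\,u-a\rangle_+ . \tag{2}
$$

So when the two subgradients differ, the regret is smaller than its linearization by at least a hinge function. We replace a small multiple of this hinge by a quadratic and add its curvature to $B$. This shortens later jumps in the same direction. The replacement is valid only locally. A quadratic function $Q$ monitors its validity, and the epoch ends when $Q$ becomes large.

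In Algorithm 2, $|v|$ means $\|v\|_{B^{-1}}$ for the current $B$, and $\operatorname{clip}(v)=v\min\{1,\rho/(\epsilon|v|)\}$. Fractions with denominator $|c|$ are zero when $c=0$.

---

**Algorithm 2** ADA-JUMP (initially $\Theta=0$)

1. *Start an epoch.* Set
$$x=\operatorname*{argmin}_u\{\langle\Theta,u\rangle+\Psi_W(u)\},\qquad A=(1-\epsilon)^2\nabla^2\Psi_W(x),$$
$$R=r\sqrt{\Lambda_W},\qquad \rho=\frac{\epsilon^2R}{1200\,\ell}.$$
Set $a=x$, $B=A$, $Q(u)=\|u-x\|_A^2$ and $s=0$.
2. *Play the next round.* With probability $p$, jump: play $\beta_t=a-B^{-1}s/p$ and obtain $g_t$ and $\bar g_t$. Otherwise play $\beta_t=a$, so that $\bar g_t=g_t$. Run Algorithm 1.
3. If there was no jump, $\omega_t=0$, $t<T$, and $t$ is not a multiple of $1/p$, add $g_t$ to $s$ and go to step 2.
4. *End the batch.* Compute $c=\epsilon\operatorname{clip}(\bar g_t-g_t)$ and
$$B_+=B+\frac{cc^\top}{6R|c|},\qquad Q_+(u)=Q(u)+\frac{\langle c,u-a\rangle^2}{6R|c|},$$
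$$a_+=a-B_+^{-1}(s+g_t+c/2).$$
If $Q_+(a_+)\le R^2$ and the phase has not ended, set $(a,B,Q,s)=(a_+,B_+,Q_+,0)$ and go to step 2.
5. *End the epoch.* Let $w=a-B^{-1}s$ and $\theta=A(x-w)+g_t$. Add $\theta$ to $\Theta$. If $t<T$, go to step 1.

---

**Detecting heavy rounds.** Computing $\lambda_t$ in every round would be too slow, so we screen the rounds by random projection. Before round 1, draw $z_1,\dots,z_m\sim\mathcal N(0,I_n)$ independently, where $m=\lceil C(n+\ln(1/\delta))/\nu^2\rceil$ and $C$ is the absolute constant of Fact 4 below. At the start of each phase, compute all the vectors $W^{-1/2}z_i$.

In round $t$, choose a fresh uniform index $i$ and raise an *alarm* if $|\langle W^{-1/2}z_i,y_t\rangle|>\nu\kappa$. After an alarm, compute $\lambda_t$ exactly. Without an alarm, treat the round as light. To stay feasible even if a heavy round is missed, check that $|s|\le p\rho$ before each jump, and play $x$ forever if this check fails.

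### 3.3 Theoretical guarantees

**Theorem 1** *Assume (C1)–(C3). Against any adversary of Sect. 3.1, the following hold together with probability at least $1-5\delta$.*

*(i) ADA-JUMP runs in time $O(\mathrm{nnz})+\mathrm{poly}(\mathcal T,M,1/\epsilon,1/\delta)$, with an absolute constant in the first term.*

*(ii) For all $t$, $(1-\epsilon)W_t\preceq V_{t-1}\preceq(1+2\epsilon)W_t$.*

*(iii) For all $u\in K^\circ$,*

$$
\mathrm{Reg}_T(u)+(1-\epsilon)\sum_{t=1}^TE_t(u)\le\Psi_{W_T}(u)+\frac{1+8\epsilon}{2(1-\epsilon)^2}\sum_{t=1}^T\|g_t\|_{W_t*}^2+\epsilon\Lambda_{W_T}.
$$

**Remark** Putting $\epsilon=0$ in (ii) and (iii) gives the usual bound for exact FTRL. The second subgradient is needed only in jump rounds, which have probability $p\le\delta/d^3$.

The next three theorems follow by choosing the regularizer. In each, $\epsilon,\delta\in(0,1)$ are arbitrary, the adversary and cost model are those of Sect. 3.1, and the regret and time bounds hold together with probability at least $1-\delta$.

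**Theorem 2** *Let the losses be convex and $L$-Lipschitz on $\mathbb R^d$, and let $\sigma\ge L$ and $\eta>0$. In time $O(\mathrm{nnz})+\mathrm{poly}(d,1/\epsilon,1/\delta)$, ADA-JUMP ensures, for all $u\in\mathbb R^d$,*

$$
\mathrm{Reg}_T(u)\le(1+\epsilon)\Big[\frac1{2\eta}u^\top(\sigma I+G_T^{1/2})u+\eta\operatorname{tr}(G_T^{1/2})\Big]+\epsilon\eta\sigma .
$$

**Remark** The bracket is (1), evaluated on the learner's own gradients. For the losses $l(\beta^\top x_t)$ of [29], with bounded data and $|l'|\le1$, we have $G_T\preceq X_T$, where $X_t=\sum_{i\le t}x_ix_i^\top$. The bound can then be written in terms of $X_T$. It has no counterpart of the error term $\epsilon\sum_t\|X_t^{1/2}\|$ in [29], and the data may depend on the learner's past.

**Theorem 3** *Let $K$ lie in the Euclidean ball of radius $D$ about the origin, and have a $\vartheta$-self-concordant barrier whose derivatives are computable in polynomial time. Let the losses be $L$-Lipschitz and $\alpha$-exp-concave on $K$, and put $\gamma=\frac12\min\{\alpha,1/(8LD)\}$. In time $O(\mathrm{nnz})+\mathrm{poly}(d,\vartheta,1/\epsilon,1/\delta)$, ADA-JUMP plays in $K$ and ensures*

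$$
\max_{u\in K}\mathrm{Reg}_T(u)\le(1+\epsilon)\frac d{2\gamma}(1+\ln T).
$$

**Remark** This covers least squares and logistic regression on a ball with bounded data. Even for dense gradients, the leading term of the running time falls from $d^2T$ to $dT$.

**Theorem 4** *Let $K$ be the set of positive semidefinite $k\times k$ matrices of trace at most one. Let the losses be convex and $L$-Lipschitz in trace norm. In time $O(\mathrm{nnz})+\mathrm{poly}(k,1/\epsilon,1/\delta)$, ADA-JUMP plays in $K$ and ensures*

$$
\max_{U\in K}\mathrm{Reg}_T(U)\le(1+\epsilon)L\sqrt{2T\ln(k+1)}+2L .
$$

## 4 Conclusions and future work

Over long horizons, and against adversaries that do not see the current coins, the regret bounds of three standard matrix methods can be attained in time proportional to reading the gradients. Low rank is not needed for this.

The result is theoretical. We have not optimized the additive polynomial, and its degree is far too high for practical use. The time bound is amortized, and the memory exceeds $d^2$, so sketching remains the method of choice when $d$ is large relative to $T$. The main open questions left by this analysis are how small the polynomial can be and whether the occasional second subgradient can be avoided.

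## A Theoretical analysis

### A.1 Supporting results

We use four published facts.

**Fact 1** (Lemma 10 of [13]). *With $\dagger$ denoting the pseudo-inverse, $\sum_tg_t^\top(G_t^{1/2})^\dagger g_t\le2\operatorname{tr}(G_T^{1/2})$.*

**Fact 2** (Lemmas 3 and 11 of [16]). *Under the assumptions of Theorem 3, $E_t(u)\ge\frac\gamma2\langle g_t,u-\beta_t\rangle^2$ for $u\in K$. Also,*
$$\sum_tg_t^\top(\sigma^2I+G_t)^{-1}g_t\le d\ln(1+TL^2/\sigma^2).$$

The first statement uses only a supporting hyperplane of the concave function $e^{-2\gamma f_t}$, so it holds for subgradients.

**Fact 3** ([23, 24]). *Let $F$ be self-concordant with minimizer $x$ and $H=\nabla^2F(x)\succ0$. Then $\|u-x\|_H<1$ implies $u\in K^\circ$. For all $u\in K^\circ$,*
$$F(u)-F(x)\ge\|u-x\|_H-\ln(1+\|u-x\|_H).$$
*Consequently, if $\lambda=\|\theta\|_{H^{-1}}<1$, then*

$$
\langle\theta,x-u\rangle-F(u)+F(x)\le-\lambda-\ln(1-\lambda)\le\frac{\lambda^2}{2(1-\lambda)} .
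$$

*If $\phi$ is a $\vartheta$-self-concordant barrier with minimum $\phi(x_0)=0$, then $\phi((1-1/T)u+x_0/T)\le\vartheta\ln T$ for all $u\in K$.*

**Fact 4** (uniform convergence, e.g. [20]). *Slabs in $\mathbb R^n$ have VC dimension $O(n)$. Hence there is an absolute constant $C$ such that $m\ge C(n+\ln(1/\delta))/\nu^2$ independent samples estimate the probability of every slab within $\nu$, with probability at least $1-\delta$.*

The *ideal run* is the run in which heavy rounds are always recognized. It still draws the table and the indices and shows them to the adversary. Lemmas 1–3 concern the ideal run and hold for every fixed table.

**Lemma 1** *There are at most $N$ phases and at most $2N/\kappa^2$ heavy rounds, and $\mathbb E\sum_t\lambda_t\le2N$. With probability at least $1-\delta$, statement (ii) of Theorem 1 holds.*

Using the values of $a,B,s$ at the start of round $t$, define

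$$
w_t=a-B^{-1}s,\qquad \xi_t=\langle\operatorname{clip}(\bar g_t),\beta_t-w_t\rangle .
$$

The next lemma is the core of the analysis. It compresses a whole epoch into the single vector $\theta$.

**Lemma 2** *All anchors and decisions lie in $K^\circ$. Consider an epoch with center $x$, matrix $A$, output $\theta$ and last gradient $g$. Then $\|\theta-g\|_{A^{-1}}\le2R$, and for all $u\in K$,*

$$
\begin{aligned}
\sum_t\big[\langle g_t,\beta_t-u\rangle-\epsilon E_t(u)\big]\le{}&\langle\theta,x-u\rangle-\frac{1-\epsilon}2\|\theta\|_{A^{-1}}^2\\
&+\sum_t\Big[\frac{1+3\epsilon}2\|g_t\|_{A^{-1}}^2+\xi_t\Big]+\frac{\epsilon R^2}{16}\,\iota .
\end{aligned}
$$

*The sums run over the epoch. Here $\iota=1$ if the epoch is the last of its phase, and $\iota=0$ otherwise.*

**Lemma 3** *With probability at least $1-\delta$, the sums over each phase satisfy*
$$\sum_t\xi_t\le\epsilon\sum_t|g_t|^2+\frac{8\rho^2}{\epsilon}\ln\frac N\delta .$$

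**Lemma 4** *With probability at least $1-3\delta$, the actual run coincides with the ideal run and statement (i) of Theorem 1 holds.*

Throughout, $B\succeq A$ and the strong convexity in (C2) give

$$
|v|\le\|v\|_{A^{-1}}\le\frac{\|v\|_{W*}}{1-\epsilon}\qquad\text{for all }v. \tag{3}
$$

### A.2 Proof of Theorem 1

The events of Lemmas 1, 3 and 4 hold together with probability at least $1-5\delta$. They give (i) and (ii), so it remains to prove (iii) for the ideal run.

Fix an epoch, with objective $P=\langle\Theta,\cdot\rangle+\Psi_W$ and minimizer $x$. Define the convex function

$$
\Gamma(v)=\sup_{u\in K^\circ}\{\langle v,x-u\rangle-P(u)+P(x)\}.
$$

Then $\min(P+\langle\theta,\cdot\rangle)=\min P+\langle\theta,x\rangle-\Gamma(\theta)$. The regularizers are nonnegative and, by (C1), never decrease. Telescoping over the epochs $e$ gives

$$
\sum_e\langle\theta_e,x_e-u\rangle\le\Psi_{W_T}(u)+\sum_e\Gamma_e(\theta_e). \tag{4}
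$$

Strong convexity gives $\Gamma(v)\le\frac12\|v\|_{W*}^2$ for all $v$. For small $v$ we need a sharper bound. Let $b=\sqrt{\Lambda_W}/M$, so that $P/b^2$ is self-concordant and $4R/\epsilon\le\epsilon b$. Fact 3, applied to $P/b^2$, yields

$$
\Gamma(v)\le\frac{1-\epsilon}2\|v\|_{A^{-1}}^2\qquad\text{whenever }\|v\|_{A^{-1}}\le4R/\epsilon. \tag{5}
$$

We claim that the last gradient $g$ of the epoch satisfies

$$
\Gamma(\theta)-\frac{1-\epsilon}2\|\theta\|_{A^{-1}}^2+\frac{1+3\epsilon}2\|g\|_{A^{-1}}^2\le\frac{1+6\epsilon}{2(1-\epsilon)^2}\|g\|_{W*}^2. \tag{6}
$$

If $\|g\|_{A^{-1}}\le2R/\epsilon$, then $\|\theta\|_{A^{-1}}\le4R/\epsilon$, and (6) follows from (5) and (3).

Otherwise $\theta^0=\theta-g$ has $\|\theta^0\|_{A^{-1}}\le2R\le\epsilon\|g\|_{A^{-1}}$. By convexity and the two bounds on $\Gamma$,

$$
\Gamma(\theta)\le\epsilon\,\Gamma\Big(\frac{\theta^0}\epsilon\Big)+(1-\epsilon)\,\Gamma\Big(\frac g{1-\epsilon}\Big)\le\frac\epsilon2\|g\|_{A^{-1}}^2+\frac{\|g\|_{W*}^2}{2(1-\epsilon)} .
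$$

Also $(1-\epsilon)\|\theta\|_{A^{-1}}^2\ge(1-3\epsilon)\|g\|_{A^{-1}}^2$. The left side of (6) is therefore at most
$$\frac{7\epsilon}2\|g\|_{A^{-1}}^2+\frac{\|g\|_{W*}^2}{2(1-\epsilon)},$$
and (3) proves the claim.

Now sum Lemma 2 over all epochs. The left side becomes $\mathrm{Reg}_T(u)+(1-\epsilon)\sum_tE_t(u)$. On the right side, apply (4), then (6) to the last round of each epoch and (3) to the other rounds. Bound $\sum_t\xi_t$ by Lemma 3 and (3). This gives the first two terms of (iii), plus, for each phase,

$$
\frac{\epsilon R^2}{16}+\frac{8\rho^2}\epsilon\ln\frac N\delta\le\frac{\epsilon R^2N}\delta\le\frac{\epsilon\Lambda_{W_T}}N .
$$

There are at most $N$ phases, so (iii) follows. ∎

### A.3 Proofs of Theorems 2–4

In each case we prove the bound with $O(\epsilon)$ in place of $\epsilon$, with absolute constants, and with failure probability $5\delta$. Rescaling $\epsilon$ and $\delta$ gives the statement. Powers of $\log T$ in the additive polynomial are absorbed as at the end of Sect. A.7.

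*Proof of Theorem 2.* Take

$$
y_t=g_t,\qquad\Psi_W(u)=\frac{u^\top W^{1/2}u}{2\eta},\qquad\Lambda_W=\eta\|W\|^{1/2},\qquad M=1,
$$

where $\|W\|$ is the spectral norm. Then $\|g\|_{W*}^2=\eta\,g^\top W^{-1/2}g$, conditions (C1)–(C3) hold, and $\mathcal T=O(d^3)$. By (ii) and operator monotonicity of the square root,

$$
\Psi_{W_T}(u)\le\frac{u^\top(\sigma I+G_T^{1/2})u}{2\eta\sqrt{1-\epsilon}},\qquad
\Lambda_{W_T}\le\frac{\eta(\sigma+\operatorname{tr}G_T^{1/2})}{\sqrt{1-\epsilon}} .
$$

Since $\sigma\ge L$, we have $(1+2\epsilon)W_t\succeq V_{t-1}\succeq G_t$. As $g_t$ lies in the range of $G_t$, Fact 1 gives
$$\sum_t\|g_t\|_{W_t*}^2\le2\eta\sqrt{1+2\epsilon}\,\operatorname{tr}G_T^{1/2}.$$
Substitute these bounds in (iii) and use $E_t\ge0$. ∎

*Proof of Theorem 3.* Let $\phi$ be the barrier, normalized to have minimum $\phi(x_0)=0$. Put $\mu=(1-\epsilon)^2\gamma$, $\sigma^2=2L^2$ and $\bar u=(u,D)$. Take

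$$
y_t=\Big(g_t,-\frac{\langle g_t,\beta_t\rangle}D\Big),\qquad
\Psi_W(u)=\frac\mu2\bar u^\top W\bar u+\frac{\epsilon\,\phi(u)}{\mu\vartheta},
$$

with $\Lambda_W=1/\mu$ and $M^2=\vartheta/\epsilon$. Conditions (C1) and (C3) are immediate. Let $W'$ be the upper left $d\times d$ block of $W$. Condition (C2) holds with $\|g\|_{W*}^2=g^\top(W')^{-1}g/\mu$, because

$$
y^\top W^{-1}y=\sup_v\{2\langle y,v\rangle-v^\top Wv\}\ge g^\top(W')^{-1}g .
$$

The inequality comes from restricting to vectors $v$ whose last coordinate is zero.

Since $\langle y_t,\bar u\rangle=\langle g_t,u-\beta_t\rangle$, statement (ii) and Fact 2 give, for $u\in K$,

$$
\frac\mu2\bar u^\top W_T\bar u\le2\gamma L^2D^2+(1-\epsilon)\sum_tE_t(u).
$$

The sum cancels the one on the left of (iii). Next, put $U_t=\sigma^2I+G_t$. Fact 2 gives

$$
\sum_tg_t^\top U_{t-1}^{-1}g_t\le\sum_tg_t^\top U_t^{-1}g_t+L^2\sum_t\operatorname{tr}(U_{t-1}^{-1}-U_t^{-1})\le d\ln T+\frac d2 .
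$$

By (ii), $\sum_t\|g_t\|_{W_t*}^2\le(1+2\epsilon)\mu^{-1}d(\ln T+\frac12)$.

Apply (iii) at $u'=(1-1/T)u+x_0/T$. We have $\phi(u')\le\vartheta\ln T$ and $\mathrm{Reg}_T(u)\le\mathrm{Reg}_T(u')+2LD$. Since $2LD+2\gamma L^2D^2\le1/(4\gamma)$, the total is at most $(1+O(\epsilon))\frac d{2\gamma}(1+\ln T)$. ∎

*Proof of Theorem 4.* Identify symmetric matrices with $\mathbb R^{k(k+1)/2}$ through the standard orthonormal basis. For $X\in K^\circ$, let $\widetilde X=\operatorname{diag}(X,1-\operatorname{tr}X)$ and

$$
\psi(X)=\ln(k+1)+\operatorname{tr}(\widetilde X\ln\widetilde X),\qquad\phi(X)=-\ln\det\big((k+1)\widetilde X\big).
$$

Both functions are nonnegative, and $\psi\le\ln(k+1)$. By the quantum Pinsker inequality, $\psi$ is 1-strongly convex in trace norm. Take $y_t=1$, $\sigma=1$, and

$$
\eta=\frac{\sqrt{2\ln(k+1)}}{L\sqrt T},\qquad\zeta=\frac\epsilon{(k+1)\ln T},\qquad\Psi_W=\frac{\psi+\zeta\phi}\eta,\qquad\Lambda_W=\eta L^2W .
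$$

Then (C1) and (C2) hold.

To check (C3), consider a line along which $\widetilde X$ has derivative $Z$, and put $Y_h=(\widetilde X+hI)^{-1/2}Z(\widetilde X+hI)^{-1/2}$. Along this line,

$$
\psi''=\int_0^\infty\operatorname{tr}Y_h^2\,dh,\quad\psi'''=-2\int_0^\infty\operatorname{tr}Y_h^3\,dh,\quad\phi''=\operatorname{tr}Y_0^2,\quad\phi'''=-2\operatorname{tr}Y_0^3 .
$$

Since $\|Y_h\|\le\|Y_0\|\le\sqrt{\phi''}$, the function $\psi/\zeta+\phi$ is self-concordant. Set $M^2=4\ln(k+1)/(p\zeta)$. For $W\le1+T/p$ we have $M^2/\Lambda_W\ge\eta/\zeta$, which gives (C3).

Apply (iii) at $U'=(1-1/T)U+I/(T(k+1))$. Here $\zeta\phi(U')\le\epsilon$, and replacing $U'$ by $U$ costs at most $2L$. By (ii), $W_T\le T/(1-\epsilon)$. Hence

$$
\mathrm{Reg}_T(U)\le\frac{\ln(k+1)+\epsilon}\eta+\frac{1+O(\epsilon)}2\,\eta L^2T+2L .
$$

Substituting $\eta$ completes the proof. ∎

### A.4 Proof of Lemma 1

Each phase other than the last multiplies $\det W$ by at least $1+\epsilon$. Since $\sigma^2I\preceq\widehat W\preceq\sigma^2(1+T/p)I$, there are at most $N$ phases.

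We have $\lambda_t\le1$ and $\kappa^2\le p$, so $\omega_t\lambda_t\le1$. By the stopping rule, $\sum_t\omega_t\lambda_t\le2$ within each phase. This bounds the number of heavy rounds. The weight $\omega_t$ has conditional mean one given the past and $y_t$, and the phase containing round $t$ is determined before that round. Therefore $\mathbb E\sum_t\lambda_t\le2$ for each phase.

Within a phase, the partial sums of $(\omega_t-1)W^{-1/2}y_ty_t^\top W^{-1/2}$ form a martingale. Its increments vanish in heavy rounds. In light rounds, their squared Frobenius norms have conditional mean at most $\kappa^2\lambda_t/p$. By Doob's inequality and a union bound, the probability that a partial sum in some phase has norm above $\epsilon/N$ is at most

$$
N\cdot\frac{2\kappa^2}p\cdot\frac{N^2}{\epsilon^2}\le\delta .
$$

Suppose this does not happen. The frozen matrices increase, so at the start of round $t$,
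$$-\epsilon W_t\preceq\widehat W-V_{t-1}\preceq\epsilon W_t .$$
The stopping rule gives $W_t\preceq\widehat W\preceq(1+\epsilon)W_t$ at the same moment. Together these prove (ii). ∎

### A.5 Proof of Lemma 2

Number the batches of the epoch $1,\dots,J$. Let $a_j,B_j,Q_j$ be the state during batch $j$, and write $|v|_j=\|v\|_{B_j^{-1}}$. Let $\Delta_j$ be the sum of all gradients in the batch, and let $c_j$ be the vector computed in step 4. Note that $|c_j|_j\le\rho$. The index $J+1$ refers to the values computed in the last execution of step 4 and then discarded.

The function $\sqrt{Q_j}$ is the Euclidean norm of an affine map whose linear part has Gram matrix $B_j$. Hence

$$
\Big|\sqrt{Q_j(u)}-\sqrt{Q_j(u')}\Big|\le\|u-u'\|_{B_j}\le\sqrt{Q_j(u)}+\sqrt{Q_j(u')} . \tag{7}
$$

Moreover, $Q_j$ increases with $j$, and $Q_j(a_j)\le R^2$ for $j\le J$.

*Step 1: feasibility.* We argue by induction over the rounds. The vector $s$ is a sum of at most $1/p$ gradients from light rounds. By (C2) and (3),

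$$
|s|\le\frac{2\kappa\sqrt{\Lambda_W}}p=p\rho . \tag{8}
$$

So anchors and decisions are within $R+\rho\le2R$ of $x$ in the norm $\|\cdot\|_A$. Since $2R/(1-\epsilon)<\sqrt{\Lambda_W}/M$, they lie in $K^\circ$ by (C3) and Fact 3.

*Step 2: the total size of the cuts.* We show that

$$
\sum_{j\le J}|c_j|_j\le24R\ell . \tag{9}
$$

Applying (C2) and (3) to both subgradients gives $\|c_j\|_{A^{-1}}\le\sqrt{\Lambda_W}=R/r$. Let $\tau_j=\operatorname{tr}(A^{-1}B_j)$. Since $B_j\preceq\tau_jA$, we have $|c_j|_j\ge\|c_j\|_{A^{-1}}/\sqrt{\tau_j}$. Therefore

$$
\tau_{j+1}=\tau_j+\frac{\|c_j\|_{A^{-1}}^2}{6R|c_j|_j}\le\tau_j+\frac{\sqrt{\tau_j}}{6r}.
$$

It follows that $\sqrt{\tau_{J+1}}\le\sqrt d+T/(12r)$, so $\ln\det(A^{-1}B_{J+1})\le2\ell$. On the other hand,

$$
\ln\frac{\det B_{j+1}}{\det B_j}=\ln\Big(1+\frac{|c_j|_j}{6R}\Big)\ge\frac{|c_j|_j}{12R}.
$$

Summing over $j$ proves (9).

*Step 3: a linear lower bound on the hinges.* From now on, $s$ and $g$ denote the values in the last round of the epoch. Put

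$$
w=a_J-B_J^{-1}s,\qquad q=Q_J(w),\qquad\theta^0=A(x-w)=\theta-g .
$$

By (7) and (8), $\|\theta^0\|_{A^{-1}}\le\sqrt q\le2R$. This is the norm bound in the lemma. Define

$$
\mathcal M(u)=\sum_{j\le J}\langle\Delta_j,u-a_j\rangle+\sum_{j<J}\langle c_j,u-a_j\rangle_+ ,
$$

$$
F_j(u)=\tfrac12Q_j(u)+\sum_{i<j}\langle\Delta_i+c_i/2,\,u-a_i\rangle .
$$

By induction, $a_j$ minimizes $F_j$. Indeed, if it does, then

$$
F_{j+1}(u)=F_j(a_j)+\tfrac12\|u-a_j\|_{B_{j+1}}^2+\langle\Delta_j+c_j/2,\,u-a_j\rangle .
$$

This is minimized at $a_{j+1}$, with value at least $F_j(a_j)-\frac12|\Delta_j+c_j/2|_j^2$. Consequently $w$ minimizes $F(u)=F_J(u)+\langle s,u-a_J\rangle$. Since $F_1(a_1)=0$,

$$
F(w)\ge-\frac12\sum_{j<J}|\Delta_j+c_j/2|_j^2-\frac12|s|_J^2 . \tag{10}
$$

For $j<J$, set

$$
\pi_j=\frac12+\frac{\langle c_j,w-a_j\rangle}{6R|c_j|_j}.
$$

By (7), $\|w-a_j\|_{B_j}\le\sqrt q+R\le3R$, so $\pi_j\in[0,1]$. It follows that, for every $u$,
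$$\mathcal M(u)\ge\mathcal L(u)+\langle g,u-a_J\rangle,$$
where

$$
\mathcal L(u)=\sum_{j<J}\langle\Delta_j+\pi_jc_j,\,u-a_j\rangle+\langle s,u-a_J\rangle .
$$

The equation $\nabla F(w)=0$ says that the affine function $\mathcal L$ has gradient $\theta^0$. Direct substitution gives $\mathcal L(w)=F(w)+q/2-\|w-x\|_A^2$. Thus

$$
\mathcal L(u)=F(w)+q/2+\langle\theta^0,u-x\rangle .
$$

We also have

$$
\langle g,a_J-u\rangle=g^\top B_J^{-1}s-g^\top A^{-1}\theta^0+\langle g,x-u\rangle .
$$

Combine these identities with (10), and expand $|\Delta_J|_J^2=|s+g|_J^2$ and $\|\theta\|_{A^{-1}}^2=\|\theta^0+g\|_{A^{-1}}^2$. Writing $q'=q-\|\theta^0\|_{A^{-1}}^2\ge0$, we obtain

$$
\begin{aligned}
-\mathcal M(u)\le{}&\langle\theta,x-u\rangle-\tfrac12\|\theta\|_{A^{-1}}^2-\tfrac12q'+\tfrac12\big(\|g\|_{A^{-1}}^2-|g|_J^2\big)\\
&+\frac12\sum_{j<J}|\Delta_j+c_j/2|_j^2+\frac12|\Delta_J|_J^2 .
\end{aligned}\tag{11}
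$$

*Step 4: the regret of the mean decisions.* Expanding $|\Delta_j|_j^2$ gives, for each batch,

$$
\sum_{t\in\text{batch }j}\langle g_t,w_t-a_j\rangle=-\frac12|\Delta_j|_j^2+\frac12\sum_{t\in\text{batch }j}|g_t|_j^2 .
$$

Let $t$ be the last round of batch $j$. By (2), $\epsilon E_t(u)\ge\langle c_j,u-a_j\rangle_+$. By (8), $|\Delta_j|_j\le|g_t|_j+\rho$. Together with $|c_j|_j\le\rho$, this gives

$$
\begin{aligned}
\tfrac12|\Delta_j+c_j/2|_j^2-\tfrac12|\Delta_j|_j^2&\le\tfrac12|g_t|_j|c_j|_j+\tfrac58\rho|c_j|_j\\
&\le\frac\epsilon2|g_t|_j^2+\frac\rho\epsilon|c_j|_j .
\end{aligned}
$$

Combining these facts with (11) and (3),

$$
\begin{aligned}
\sum_t\big[\langle g_t,w_t-u\rangle-\epsilon E_t(u)\big]\le{}&\langle\theta,x-u\rangle-\tfrac12\|\theta\|_{A^{-1}}^2-\tfrac12q'\\
&+\frac{1+\epsilon}2\sum_t\|g_t\|_{A^{-1}}^2+\frac\rho\epsilon\sum_j|c_j|_j .
\end{aligned}\tag{12}
$$

*Step 5: the cost of randomizing.* By (8), $\|\beta_t-w_t\|_B\le\rho$. The map clip is the projection onto a ball of radius $\rho/\epsilon$ in the norm $|\cdot|$, so it is nonexpansive. Hence

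$$
\begin{aligned}
|g_t-\operatorname{clip}(\bar g_t)|&\le\big(|g_t|-\rho/\epsilon\big)_++\min\{|\bar g_t-g_t|,\,2\rho/\epsilon\}\\
&\le\frac{\epsilon|g_t|^2}{4\rho}+2\,|\operatorname{clip}(\bar g_t-g_t)| .
\end{aligned}
$$

The last term equals $2|c_j|_j/\epsilon$ in the final round of batch $j$, and is zero in the other rounds. Therefore

$$
\sum_t\langle g_t,\beta_t-w_t\rangle\le\sum_t\Big[\xi_t+\frac\epsilon4\|g_t\|_{A^{-1}}^2\Big]+\frac{2\rho}\epsilon\sum_j|c_j|_j . \tag{13}
$$

*Step 6: paying for the cuts.* Add (12) and (13). By (9), the terms involving the $c_j$ total at most $72\rho R\ell/\epsilon\le\epsilon R^2/16$. This proves the lemma when $\iota=1$.

If $\iota=0$, the epoch ended because $Q_{J+1}(a_{J+1})>R^2$. Since $Q_{J+1}(a_J)=Q_J(a_J)$, inequalities (7) and (8) give

$$
R<\sqrt{Q_J(a_J)}+|s+g+c_J/2|_J\le\sqrt q+\|g\|_{A^{-1}}+3\rho .
$$

As $3\rho\le R/4$, we get $q+\|g\|_{A^{-1}}^2\ge R^2/4$. Using $\|\theta^0\|_{A^{-1}}^2\le2\|\theta\|_{A^{-1}}^2+2\|g\|_{A^{-1}}^2$, we conclude that

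$$
\frac{\epsilon R^2}{16}\le\frac\epsilon4q'+\frac\epsilon2\|\theta\|_{A^{-1}}^2+\frac{3\epsilon}4\|g\|_{A^{-1}}^2 .
$$

Substituting this into the sum of (12) and (13) proves the lemma when $\iota=0$. ∎

### A.6 Proof of Lemma 3

Condition on everything before the jump coin of round $t$. Then $\bar g_t$ is fixed and $\mathbb E\beta_t=w_t$, so $\mathbb E\xi_t=0$. This is where we use that the adversary does not see the jump coin.

Let $h=\epsilon|\operatorname{clip}(\bar g_t)|/\rho\le1$, and define

$$
Y_t=\frac{\epsilon\,\xi_t}{8\rho^2}-\frac{h^2}8\,\mathbb 1[\text{no jump}].
$$

Then $|Y_t|\le h/4$ and $\mathbb EY_t\le-h^2/16$. The inequality $e^Y\le1+Y+Y^2$, valid for $|Y|\le1$, gives $\mathbb Ee^{Y_t}\le1$.

Membership of round $t$ in a given phase is determined before that round. By Markov's inequality, the sum of the $Y_t$ over that phase exceeds $\ln(N/\delta)$ with probability at most $\delta/N$. The radius $\rho$ is constant within a phase, and $|\operatorname{clip}(\bar g_t)|\le|g_t|$ when there is no jump. Multiplying by $8\rho^2/\epsilon$ and taking a union bound over the phases completes the proof. ∎

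### A.7 Proof of Lemma 4

With probability at least $1-\delta$, the table satisfies Fact 4. Fix such a table. Fact 4 covers all slabs at once, so it does not matter that $W^{-1/2}y_t$ depends on the table.

Let $Z$ be a standard normal variable. Over the fresh index, a heavy round raises no alarm with probability at most $\Pr(|Z|\le\nu)+\nu\le2\nu$. The ideal run has at most $2N/\kappa^2$ heavy rounds. So all of them raise an alarm, except with probability $4\nu N/\kappa^2=\delta$. When they all do, the actual and ideal runs coincide.

By Chebyshev's inequality, round $t$ raises an alarm with conditional probability at most $\lambda_t/(\nu\kappa)^2+\nu$. Call a round *busy* if it raises an alarm or ends a batch. Jumps, sampled light rounds, and multiples of $1/p$ each contribute at most $pT$ busy rounds in expectation. By Lemma 1 and $\nu\le p$, the expected number of busy rounds in the ideal run is at most

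$$
4pT+\frac{5N}{(\nu\kappa)^2}.
$$

With probability at least $1-\delta$, their number is at most $1/\delta$ times this bound.

A round that is not busy requires only a few random draws, the computation of $y_t$, one sparse inner product and one sparse addition. It costs $O(1+\|g_t\|_0)$. A busy round costs $O(\mathcal T)$, with $Q$ stored by its coefficients. Transforming the table costs $O(mn^2+n^3)$ per phase. Since $p\le\delta/\mathcal T$, the total time is

$$
O(\mathrm{nnz})+O\Big(\frac{\mathcal TN}{\delta\nu^2\kappa^2}+Nmn^2\Big).
$$

The second term is at most $X(1+\ln T)^{C'}$, where $X=\mathrm{poly}(\mathcal T,M,1/\epsilon,1/\delta)$ and $C'$ is an absolute constant. Finally, $X(1+\ln T)^{C'}\le X^2+O(T)$ and $T\le\mathrm{nnz}$. This proves (i). ∎
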